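\documentclass[12pt,a4paper]{article}
\usepackage{amssymb, amsmath}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\HH{{\mathcal H}}

\newenvironment{theorem}[1]{\endgraf\medskip {\bf #1}\em}{\endgraf\medskip}
\newenvironment{proof}[1][]{\noindent {\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\begin{document}

\title{Sums and Differences of I.I.D. Vectors beyond Negative Definite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,Y$ be i.i.d., real or Hilbert space valued, and let $w:\R_+\to\R_+$ be convex with $w(0)=0$. We show that
$$
  \E \big(2w(|X-Y|/2)\big)^\alpha \le \E\, w(|X+Y|)^\alpha, \qquad 0<\alpha\le 2.
$$
The case $w(r)=r$ is the theorem of Lifshits and Tyurin. The power may be replaced by any Bernstein function of the square. In that form, and for $w\not\equiv0$, the function $2w(r/2)$ cannot be increased at any point.

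The inequality follows from a general nonlinear comparison theorem, proved by entropy. This theorem also gives the best constant $2^{\alpha(1-\theta)}$ for moments of order $0<\alpha\le2/\theta$ over the class of $\theta$-Hilbertian spaces. For complete Bernstein functions we characterize the pairs of even continuous functions, tending to infinity, for which such a comparison holds.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be independent copies of a real random variable. The main theorem of Lifshits and Tyurin \cite{LT} states that
\begin{equation} \label{e1}
  \E|X-Y|^\alpha\le \E|X+Y|^\alpha, \qquad 0<\alpha\le2 .
\end{equation}
They also replace $|x|^\alpha$ by $G(x^2)$, where $G$ is a Bernstein function, and show that (\ref{e1}) fails for $\alpha>2$. Buja, Logan, Reeds and Shepp \cite{BLRS} had obtained (\ref{e1}) for a class of norms including the Euclidean one. Lifshits, Schilling and Tyurin \cite{LST} proved $\E\psi(X-Y)\le\E\psi(X+Y)$ for all real continuous negative definite functions $\psi$ on $\R^n$. Each of these results rests on a positive definite kernel, and each concerns functions of at most quadratic growth.

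Two comparisons of another nature are known. The first is
\begin{equation} \label{e2}
  \P(|X-Y|>2s)\le \P(|X+Y|>s),
\end{equation}
see Dong, Li and Li \cite{DLL} and Li and Madiman \cite{LM}. The second is due to Naor and Oleszkiewicz \cite[Theorem 1.5]{NO}. It implies that (\ref{e1}) holds in $\theta$-Hilbertian spaces with the extra factor $2^{\alpha(1-\theta)}$, provided that $2/(2-\theta)\le\alpha\le2/\theta$.

One may ask whether these facts are parts of a single inequality. For example, do we have
\begin{equation} \label{e3}
  \E\,(|X-Y|-2s)_+^\alpha\le \E\,(|X+Y|-s)_+^\alpha, \qquad s\ge0,\ 0<\alpha\le2\,?
\end{equation}
This is (\ref{e1}) when $s=0$, and (\ref{e2}) is its limiting case $\alpha=0$.

We show that the answer is yes. Theorem 1 allows the sum $X+Y$ to be passed through an arbitrary nonlinear map. Theorems 2 and 3 are its sharp forms for convex functions and for $\theta$-Hilbertian norms, and Theorem 4 is a necessary and sufficient condition. Kernels such as $\exp(-|x-y|^q)$, $q>2$, now come into play. They are not positive definite, so we use entropy in place of the Fourier transform.

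\section{Main result}

Throughout, $B\ne\{0\}$ is a separable real Banach space, $|\cdot|$ denotes a Hilbert norm, and expectations may be infinite. A {\it Bernstein function} \cite{SSV} is a function
\begin{equation} \label{bern}
  G(\lambda)=a+b\lambda+\int_0^\infty(1-e^{-t\lambda})\,\mu(dt), \qquad \lambda\ge0,
\end{equation}
with $a,b\ge0$ and a measure $\mu$ integrating $\min(t,1)$.

Let $\varphi,\psi:B\to\R_+$ be continuous. Call the pair $(\varphi,\psi)$ {\it admissible} if there is a map $f$ from $B\times B$ to a Hilbert space such that
\begin{equation} \label{adm}
\begin{split}
  |f(x,y)|^2&\le\psi(x+y),\\
  \Big|\sum_u\rho(u)\big(f(x,u)-f(y,u)\big)\Big|^2&\ge\varphi(x-y),\\
  \Big|\sum_u\rho(u)\big(f(u,x)-f(u,y)\big)\Big|^2&\ge\varphi(x-y)
\end{split}
\end{equation}
for all $x,y\in B$ and all finitely supported probabilities $\rho$ on $B$. No regularity of $f$ is required.

The basic case is $f(x,y)=F(x+y)$, with $F$ an arbitrary map of $B$ into a Hilbert space. Then (\ref{adm}) reads
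\begin{equation} \label{admF}
  |F(v)|^2\le\psi(v),\qquad
  \Big|\sum_u\rho(u)\big(F(u+v)-F(u)\big)\Big|^2\ge\varphi(v).
\end{equation}
Both theorems of \cite{LT} correspond to the identity map $F$ of $\R$.

\begin{theorem}{Theorem 1.}
Let $(\varphi,\psi)$ be admissible and let $X,Y$ be i.i.d. random vectors in $B$. Then for every Bernstein function $G$
\begin{equation} \label{main}
  \E\,G\big(\varphi(X-Y)\big)\le \E\,G\big(\psi(X+Y)\big).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show that
\begin{equation} \label{lap}
  \E\, e^{-t\varphi(X-Y)}\ge\E\, e^{-t\psi(X+Y)},\qquad t>0 .
\end{equation}
Indeed, the integral in (\ref{bern}) is then handled by Tonelli's theorem. The linear term is handled by monotone convergence, since $(1-e^{-t\lambda})/t\uparrow\lambda$ as $t\downarrow0$.

The pair $(t\varphi,t\psi)$ is admissible, so we take $t=1$. Both integrands in (\ref{lap}) are bounded and continuous, and $X$ is an almost sure limit of finitely valued functions of $X$. We may therefore assume that the common law $P$ has a finite support $S$, and that $f(S\times S)\subset\R^d$. Put
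\[
  Z_+=\E\,e^{-|f(X,Y)|^2},\qquad Z_-=\E\,e^{-\varphi(X-Y)} .
\]
By the first line of (\ref{adm}), we only need $Z_-\ge Z_+$.

We write $H$ for Shannon entropy and $h$ for differential entropy, and use their standard properties \cite{CT}. In particular, for a random pair $W$ in $S\times S$ and a positive function $Q$ on $S\times S$,
\begin{equation} \label{gibbs}
  H(W)+\E\log Q(W)\le\log\sum_{S\times S} Q,
\end{equation}
with equality when the law of $W$ is proportional to $Q$.

{\it Step 1: the couplings.} Let $(U,V)$ have the law $P(x)P(y)e^{-|f(x,y)|^2}/Z_+$, and set $A=\E|f(U,V)|^2$. Then
\begin{equation} \label{zplus}
  \log Z_+=H(U,V)+\E\log P(U)+\E\log P(V)-A .
\end{equation}
Let $N$ be a Gaussian vector in $\R^d$, independent of $(U,V)$, with density proportional to $e^{-4|z|^2}$. Define
\[
  \xi=N+\tfrac12 f(U,V),\qquad \eta=N-\tfrac12 f(U,V).
\]
Let $(U',\xi')$ be a conditionally independent copy of $(U,\xi)$ given $(V,\eta)$. The pairs $(U,\xi)$ and $(U',\xi')$ are exchangeable. Since $\xi=\eta+f(U,V)$ and $\xi'=\eta+f(U',V)$, we have
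\begin{equation} \label{diff}
  \xi-\xi'=f(U,V)-f(U',V).
\end{equation}
Given values of the discrete variables, the conditional densities of $\xi$ and $\eta$ are bounded by multiples of finite Gaussian mixtures. Hence all entropies below are finite.

{\it Step 2: a lower bound for $H(U'|U)$.} Conditioning reduces entropy, so
\[
\begin{split}
  H(U'|U,\xi)&\ge H(U'|U,\xi,V,\eta)=H(U|V,\eta)\\
  &=H(U|V)-h(\eta|V)+h(N).
\end{split}
\]
The last equality expresses the mutual information of $U$ and $\eta$ given $V$ in two ways. In the same manner,
\[
  H(U'|U)-H(U'|U,\xi)=h(\xi|U)-h(\xi|U,U').
\]
With $\Delta=h(\xi|U)-h(\eta|V)$ we obtain
\begin{equation} \label{step2}
  H(U'|U)\ge H(U|V)+\Delta+h(N)-h(\xi|U,U').
\end{equation}

{\it Step 3: the Gaussian estimate.} Let $m=\E(\xi|U,U')$ and $m'=\E(\xi'|U,U')$. Entropy does not exceed cross-entropy. Comparing the conditional law of $\xi$ with the law of $N$ shifted by $m$, we find
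\[
  h(\xi|U,U')\le h(N)+4\big(\E|\xi-m|^2-\E|N|^2\big)=h(N)+A-4\E|m|^2 .
\]
Here we used $\E|\xi-m|^2=\E|\xi|^2-\E|m|^2$ and $\E|\xi|^2=\E|N|^2+A/4$.

By exchangeability $\E|m|^2=\E|m'|^2$, and thus $4\E|m|^2\ge\E|m-m'|^2$. By (\ref{diff}), $m-m'$ is the average of $f(U,u)-f(U',u)$ over the conditional law of $V$ given $(U,U')$. The second line of (\ref{adm}) therefore gives $|m-m'|^2\ge\varphi(U-U')$. Substituting in (\ref{step2}),
\begin{equation} \label{sideU}
  H(U,U')-\E\varphi(U-U')\ge H(U)+H(U|V)-A+\Delta .
\end{equation}

{\it Step 4: cancellation.} Let $(V',\eta')$ be a conditionally independent copy of $(V,\eta)$ given $(U,\xi)$. Repeat Steps 2 and 3 with the roles of $(U,\xi)$ and $(V,\eta)$ interchanged, using the third line of (\ref{adm}). The quantity $\Delta$ changes sign, and
\begin{equation} \label{sideV}
  H(V,V')-\E\varphi(V-V')\ge H(V)+H(V|U)-A-\Delta .
\end{equation}
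Now apply (\ref{gibbs}) with $Q(x,y)=P(x)P(y)e^{-\varphi(x-y)}$ to $(U,U')$ and to $(V,V')$. Recall that $U'$ has the law of $U$, and $V'$ has the law of $V$. Adding the two bounds and using (\ref{sideU}) and (\ref{sideV}), we get
\[
  2\log Z_-\ge 2H(U,V)-2A+2\E\log P(U)+2\E\log P(V).
\]
By (\ref{zplus}), the right side equals $2\log Z_+$.
\end{proof}

Conditionally independent copies are a familiar device in entropy arguments; see Tao \cite{T}. Feng \cite[Theorem 6.4]{F} builds such a copy from a noisy Gaussian observation in order to bound the quadratic Sinkhorn divergence. The point above is to use two observations, $\xi$ and $\eta$, whose contributions cancel.

Theorem 1 contains the inequality of \cite{LST}. Indeed, a real negative definite $\psi$ with $\psi(0)=0$ satisfies $\psi(x-y)=|\Phi(x)-\Phi(y)|^2$ for some Hilbert space valued map $\Phi$, by Schoenberg's theorem \cite{S}. Then $f(x,y)=\Phi(x)-\Phi(-y)$ makes $(\psi,\psi)$ admissible. The next result deals with functions of faster growth.

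\begin{theorem}{Theorem 2.}
Let $B$ be a Hilbert space, for instance $\R$, and let $w:\R_+\to\R_+$ be convex with $w(0)=0$. For all i.i.d. $X,Y$ in $B$ and all Bernstein functions $G$,
\begin{equation} \label{conv}
  \E\,G\Big(\big(2w(|X-Y|/2)\big)^2\Big)\le\E\,G\big(w(|X+Y|)^2\big).
\end{equation}
If $w\not\equiv0$, this statement becomes false when the function $2w(r/2)$ is increased at even one point.
\end{theorem}

\begin{proof}
The function $k(r)=w(r)/r$, with $k(0)=0$, is nondecreasing. Put $F(v)=k(|v|)v$, so that $|F(v)|=w(|v|)$.

Fix $u$ and $v\ne0$, and let $e=v/|v|$. Write $x=u+v$, $y=-u$, $s=\langle x,e\rangle$ and $s'=\langle y,e\rangle$. Then $s+s'=|v|$, the components of $x$ and $y$ orthogonal to $e$ are opposite, and
\[
  L:=\langle F(u+v)-F(u),e\rangle=s\,k(|x|)+s'k(|y|).
\]
If $s,s'\ge0$, then $L\ge w(s)+w(s')\ge2w(|v|/2)$. If $s'<0$, then $s>\max(|s'|,|v|)$, whence $|x|\ge\max(|y|,|v|)$ and
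\[
  L\ge(s+s')k(|x|)\ge w(|v|)\ge2w(|v|/2).
\]
The case $s<0$ is symmetric.

The bound on $L$ survives averaging over $u$. Hence (\ref{admF}) holds with $\varphi(v)=4w(|v|/2)^2$ and $\psi(v)=w(|v|)^2$, and Theorem 1 gives (\ref{conv}). Optimality is proved in Section 3.
\end{proof}

For $w(r)=(r-s)_+$ and $G(\lambda)=\lambda^{\alpha/2}$ we get (\ref{e3}). The same $w$ with $G(\lambda)=1-e^{-t\lambda}$, $t\to\infty$, gives (\ref{e2}).

A sum of admissible pairs is admissible: take the orthogonal sum of the maps $f$. Thus (\ref{conv}) also holds in $\R^n$ when the arguments of $G$ are summed over the coordinates, each coordinate with its own $w$.

\section{Further extensions and counterexamples}

Let $0<\theta<1$. We call $B$ {\it $\theta$-Hilbertian} if it is isometric to a real subspace of a complex interpolation space $[B_0,\HH]_\theta$, where $B_0$ is a Banach space and $\HH$ is a Hilbert space; cf. Pisier \cite{P}. For $\theta=1$ we mean that $B$ is a Hilbert space. The class contains all Hilbert spaces, as well as $L_p$ and the Schatten class $S_p$ for $2/(2-\theta)\le p\le2/\theta$.

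\begin{theorem}{Theorem 3.}
Let $0<\theta\le1$, $q=2/\theta$, and let $B$ be $\theta$-Hilbertian. For all i.i.d. $X,Y$ in $B$ and all Bernstein functions $G$,
\begin{equation} \label{th3a}
  \E\,G\big(\|X-Y\|^q\big)\le\E\,G\big(2^{q-2}\|X+Y\|^q\big).
\end{equation}
The factor $2^{q-2}$ is optimal in every such space, including $\R$. In particular,
\begin{equation} \label{th3b}
  \E\|X-Y\|^\alpha\le2^{\alpha(1-\theta)}\,\E\|X+Y\|^\alpha,\qquad 0<\alpha\le2/\theta .
\end{equation}
For each such $\alpha$ and $\theta$, no smaller constant serves in $(\ref{th3b})$ for all $\theta$-Hilbertian spaces.
\end{theorem}

\begin{proof}
The case $\theta=1$ is covered by Theorem 2, so let $\theta<1$. Let ${\mathcal F}$ be Calder\'on's space of analytic functions on the strip $0\le{\rm Re}\,z\le1$ for the couple $(B_0,\HH)$. By definition, $\|v\|$ is the infimum of
\[
  \|g\|_{\mathcal F}=\sup_{\tau\in\R}\max\big(\|g(i\tau)\|_{B_0},\,|g(1+i\tau)|\big)
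\]
over all $g\in{\mathcal F}$ with $g(\theta)=v$. By \cite[Lemma 4.3.2]{BL} and the Cauchy--Schwarz inequality, there is a probability measure $\omega$ on $\R$ such that
\begin{equation} \label{cald}
  \|g(\theta)\|\le\sup_\tau\|g(i\tau)\|_{B_0}^{1-\theta}
  \Big(\int|g(1+i\tau)|^2\,\omega(d\tau)\Big)^{\theta/2},\qquad g\in{\mathcal F}.
\end{equation}

Fix $\varepsilon>0$. For $v\ne0$ put $R=(1+\varepsilon)\|v\|$ and choose $g$ with $g(\theta)=v$ and $\|g\|_{\mathcal F}\le R$. Set $g_v(z)=R^{z/\theta-1}g(z)$, and let $g_0=0$. Then
\[
  g_v(\theta)=v,\qquad \|g_v(i\tau)\|_{B_0}\le1,\qquad |g_v(1+i\tau)|^2\le(1+\varepsilon)^q\|v\|^q .
\]
Define $F(v)=2^{q/2-1}g_v(1+i\,\cdot)\in L_2(\omega;\HH)$.

The function $\sum_u\rho(u)(g_{u+v}-g_u)$ equals $v$ at $\theta$, and its $B_0$-norm on the imaginary axis is at most $2$. Since $q(1-\theta)=q-2$, the $q$-th power of (\ref{cald}) gives
\[
  \|v\|^q\le\Big|\sum_u\rho(u)\big(F(u+v)-F(u)\big)\Big|^2 .
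\]
So $\varphi(v)=\|v\|^q$ and $\psi(v)=2^{q-2}(1+\varepsilon)^q\|v\|^q$ form an admissible pair. Letting $\varepsilon\to0$ in (\ref{lap}) and using (\ref{bern}) as before, we obtain (\ref{th3a}). The choice $G(\lambda)=\lambda^{\alpha/q}$ gives (\ref{th3b}). Optimality is proved below.
\end{proof}

Because it allows exponential $G$, (\ref{th3a}) also controls small ball probabilities, with no dependence on the dimension. Let $p=\P(\|X+Y\|\le1)>0$ and $r>2^{1-\theta}$. For all $t>0$,
\[
  p\,e^{-t2^{q-2}}\le\P(\|X-Y\|\le r)+e^{-tr^q}.
\]
Choosing $t$ so that $e^{-t(r^q-2^{q-2})}=p/2$, we get
\begin{equation} \label{ball}
  \P(\|X-Y\|\le r)\ge(p/2)^{\,r^q/(r^q-2^{q-2})}.
\end{equation}
\medskip

For a smaller class of functions $G$, admissibility can be replaced by an exact condition. A Bernstein function is {\it complete} \cite{SSV} if
\[
  G(\lambda)=a+b\lambda+\int_0^\infty\frac{\lambda}{1+t\lambda}\,\nu(dt)
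\]
with $a,b\ge0$ and a measure $\nu$. Examples are $\log(1+\lambda)$ and $\lambda^\beta$, $0<\beta\le1$.

\begin{theorem}{Theorem 4.}
Let $B$ be any separable Banach space, and let $\varphi,\psi:B\to\R_+$ be continuous, with $\varphi$ even. Suppose that
\begin{equation} \label{crit}
  \E\varphi(U-U')+\E\varphi(V-V')\le2\,\E\psi(U+V)
\end{equation}
whenever $U,U',V,V'$ are independent and finitely valued, $U'$ has the law of $U$, and $V'$ has the law of $V$. Then $(\ref{main})$ holds for all i.i.d. $X,Y$ and all complete Bernstein functions $G$.

If $\varphi(v)$ and $\psi(v)$ tend to infinity as $\|v\|\to\infty$, condition $(\ref{crit})$ is also necessary.
\end{theorem}

\begin{proof}
{\it Sufficiency.} As in Theorem 1, we may assume that the law $P$ of $X$ has finite support $S$ and that $G(\lambda)=\lambda/(1+t\lambda)$.

Consider the symmetric matrix $M$ indexed by two disjoint copies of $S$, with entries $\varphi(x-y)$ inside each copy and $\psi(x+y)$ between the copies. Let $M_t=M/(1+tM)$, entry by entry. Let $\Sigma$ be the compact set of vectors $\sigma=(P_1,-P_2)$, where $P_1,P_2$ are probabilities on $S$. Put
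\[
  m(t)=\max_{\sigma\in\Sigma}\langle M_t\sigma,\sigma\rangle .
\]
The function $m$ is Lipschitz, and $m(0)\le0$ by (\ref{crit}). We show that $m'(t)\le0$ at every $t>0$ where $m$ is differentiable and positive. This forces $m\le0$ everywhere, and $\sigma=(P,-P)$ then gives (\ref{main}).

Fix such a $t$ and a maximizer $\sigma$, with support $T$. The function $s\mapsto m(s)-\langle M_s\sigma,\sigma\rangle$ has a minimum at $t$, so
\[
  m'(t)=-\sum_{i,j}M_t(i,j)^2\sigma_i\sigma_j .
\]
Let $K$ be obtained from $M_t$ by adding $m(t)/2$ to all entries between the two copies. At these entries $\sigma_i\sigma_j\le0$ and $K(i,j)\ge M_t(i,j)\ge0$. Hence
\begin{equation} \label{mprime}
  m'(t)\le-\sum_{i,j}K(i,j)^2\sigma_i\sigma_j .
\end{equation}

The quadratic form of $K$ is nonpositive on $\Sigma$ and vanishes at $\sigma$. We now use a standard observation on zeros of copositive forms, cf. Diananda \cite{D}. Let $\tau$ be supported on $T$ with $\sum\tau_i=0$. For small $\varepsilon$, both vectors $\sigma\pm\varepsilon\tau$ are positive multiples of elements of $\Sigma$. Adding the two resulting inequalities gives $\langle K\tau,\tau\rangle\le0$.

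It follows that, for a fixed $l\in T$, the matrix $K(i,l)+K(j,l)-K(i,j)-K(l,l)$ is positive semidefinite on $T$. Thus
\[
  K(i,j)=b_i+b_j-\langle z_i,z_j\rangle,\qquad i,j\in T,
\]
for some numbers $b_i$ and Euclidean vectors $z_i$. From $\sum\sigma_i=0$ and $\langle K\sigma,\sigma\rangle=0$ we get $\sum\sigma_iz_i=0$. Expanding the square,
\[
  \sum_{i,j}K(i,j)^2\sigma_i\sigma_j
  =2\Big(\sum_i\sigma_ib_i\Big)^2+\Big|\sum_i\sigma_i\,z_i\otimes z_i\Big|^2\ge0 .
\]
By (\ref{mprime}), $m'(t)\le0$.

{\it Necessity.} Take $v\in B$, and let the law of $X$ be the equal mixture of the laws of $U+v$ and $V-v$. Apply (\ref{main}) with $G(\lambda)=1-(1+t\lambda)^{-1}$ and let $\|v\|\to\infty$. The reciprocals whose arguments contain $\pm2v$ tend to zero, and we are left with
\[
  \E\frac1{1+t\varphi(U-U')}+\E\frac1{1+t\varphi(V-V')}\ge2\,\E\frac1{1+t\psi(U+V)} .
\]
Both sides equal $2$ at $t=0$. Comparing their derivatives there gives (\ref{crit}). This part does not use continuity of $\varphi$ or $\psi$.
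\end{proof}

It remains to give the examples showing optimality in Theorems 2 and 3.

First let $U=\pm v/2$ with equal probabilities and let $V=0$. For even $\psi$, condition (\ref{crit}) becomes $\frac12\varphi(v)+\frac32\varphi(0)\le2\psi(v/2)$. Hence, for even $\varphi$ and $\psi$ tending to infinity, (\ref{main}) can hold for all $X$ and $G$ only if
\[
  \varphi(v)\le4\psi(v/2),\qquad v\in B .
\]
The pairs in (\ref{conv}), with $w\not\equiv0$, and in (\ref{th3a}) tend to infinity and attain this bound at every $v$. So the function $2w(r/2)$ and the factor $2^{q-2}$ are optimal.

Next consider (\ref{th3b}). For $\theta=1$ any symmetric law gives equality. For $\theta<1$, let $B=[B_0,\ell_2]_\theta$, where $B_0$ is the complex space $c_0$ with the equivalent norm $\sup_{k,l}|x_k-x_l|$. Denote the unit vectors by $e_i$. The inequality $\|x\|\le\|x\|_{B_0}^{1-\theta}|x|^\theta$ gives
\[
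  \|2e_i\|\le2,\qquad \|e_i+e_j\|\le2^{\theta/2}\quad(i\ne j).
\]
The functional $x\mapsto x_i-x_j$ has norm at most $1$ on $B_0$ and $\sqrt2$ on $\ell_2$, hence at most $2^{\theta/2}$ on $B$. Therefore $\|e_i-e_j\|\ge2^{1-\theta/2}$ for $i\ne j$. If $X,Y$ are uniform on $\{e_1,\dots,e_n\}$, then
\[
  \frac{\E\|X-Y\|^\alpha}{\E\|X+Y\|^\alpha}\ge
  \frac{(n-1)\,2^{\alpha(1-\theta/2)}}{(n-1)\,2^{\alpha\theta/2}+2^\alpha}
  \longrightarrow2^{\alpha(1-\theta)},\qquad n\to\infty .
\]
This completes the proofs of Theorems 2 and 3. After scaling by $2^{-\theta/2}$, the same example has $p\ge1-1/n$ and $\P(\|X-Y\|\le r)=1/n$ for $0\le r<2^{1-\theta}$. Thus the threshold for $r$ in (\ref{ball}) cannot be lowered for this class of spaces.
\medskip

The constant in (\ref{th3b}) is optimal for the class; in an individual space, such as $\R$, it can be smaller. We do not know whether (\ref{crit}) implies (\ref{main}) for all Bernstein functions.

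\begin{thebibliography}{99}

\bibitem{BL} J. Bergh, J. L\"ofstr\"om, {\it Interpolation Spaces. An Introduction}, Springer, 1976.

\bibitem{BLRS} A. Buja, B.F. Logan, J.A. Reeds, L.A. Shepp, Inequalities and positive-definite functions arising from a problem in multidimensional scaling, {\it Ann. Statist.} 22 (1994), 406--438.

\bibitem{CT} T.M. Cover, J.A. Thomas, {\it Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{D} P.H. Diananda, On non-negative forms in real variables some or all of which are non-negative, {\it Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

\bibitem{DLL} Z. Dong, J. Li, W.V. Li, A note on distribution-free symmetrization inequalities, {\it J. Theoret. Probab.} 28 (2015), 958--967.

\bibitem{F} A.X. Feng, Long-time error bounds for the Sinkhorn Wasserstein gradient flow, arXiv:2611.38478.

\bibitem{LM} J. Li, M. Madiman, A combinatorial approach to small ball inequalities for sums and differences, arXiv:1601.03927.

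\bibitem{LST} M. Lifshits, R.L. Schilling, I. Tyurin, A probabilistic inequality related to negative definite functions, arXiv:1205.1284.

\bibitem{LT} M. Lifshits, I. Tyurin, An inequality related to bifractional Brownian motion, arXiv:1105.4214.

\bibitem{NO} A. Naor, K. Oleszkiewicz, Moments of the distance between independent random vectors, {\it Lecture Notes in Math.} 2266, Springer, 2020, 229--256; arXiv:1905.01274.

\bibitem{P} G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, arXiv:0802.0476.

\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v{c}ek, {\it Bernstein Functions}, de Gruyter, 2010.

\bibitem{S} I.J. Schoenberg, Metric spaces and positive definite functions, {\it Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{T} T. Tao, Sumset and inverse sumset theory for Shannon entropy, {\it Combin. Probab. Comput.} 19 (2010), 603--639.

\end{thebibliography}

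\end{document}
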